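\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Locating the Energy of Every Sparse Signal with $L+1$ Measurements at High Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ak\c{c}akaya and Tarokh proposed that a compressive sampling decoder should output $L$ indices carrying more than a fraction $1-\gamma$ of the energy of an $L$-sparse signal in $\C^M$. We study this criterion when one matrix must serve all signals, under any noise that is small relative to the signal. For $M>2L$ and every $\gamma\in(0,1)$, the least number of measurements that tolerates some positive noise level is exactly $L+1$, although unique recovery takes $2L$. With $(1+\eps)L$ measurements and $L$ large, a signal-to-noise ratio of $(M/(\gamma L))^{O_\eps(M/L)}$ suffices. This is a constant in the linear regime. Conversely, for small $\gamma$ and large $M/L$, every normalized matrix with at most $(3/2-\eps)L$ rows needs a signal-to-noise ratio of $\gamma^{-\Omega_\eps(M/L)}$. For small $\gamma$, restricted isometries and large i.i.d.\ Gaussian matrices need $2L$ rows even without noise. Our decoder is not computationally efficient.
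\end{abstract}

\section{Introduction}

Call a vector $x\in\C^M$ \emph{$L$-sparse} if at most $L$ of its coordinates are non-zero. In compressive sampling such a vector is observed through
\begin{equation}\label{model}
y=Ax+n,
\end{equation}
where $A$ is an $N\times M$ matrix and $n$ is noise.

Without noise, the required $N$ depends on the order of the quantifiers. If $x$ is fixed first and $A$ is Gaussian, then $L+1$ measurements determine $x$ almost surely \cite{Baron}. If one matrix must determine every $L$-sparse signal, then $2L$ measurements are necessary \cite{DE}, and Vandermonde frames attain this number \cite{ATframe}. We call guarantees of the second kind \emph{uniform}.

Wainwright \cite{Wain} studied exact support recovery in the noisy model. Ak\c{c}akaya and Tarokh \cite{AT} called that criterion Error Metric 1 and added two others. Their Error Metric 2 asks for most of the support. Their Error Metric 3 asks for $L$ indices that carry most of the energy, and it is the only one of the three that needs no lower bound on the non-zero amplitudes. For a fixed signal, a Gaussian matrix, linear sparsity and constant signal-to-noise ratio (SNR), they showed that $O(L)$ measurements suffice for it. Their proof uses more than $L+4\log\binom ML$ measurements, however large the SNR is.

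Later work sharpened the constants for support recovery. Reeves and Gastpar \cite{RG} gave bounds for approximate support recovery in which $N/L$ tends to $1$ as the SNR grows. Scarlett and Cevher \cite{SC} found sharp thresholds in several sublinear regimes. In these results the matrix is independent of the signal. A uniform guarantee for Error Metric 3 follows from uniform stable recovery \cite{CRT}, but this implies uniqueness and so needs $N\ge2L$. Below $2L$ one can still produce a list of candidates \cite{AGNR,MPB}, and the optimal noiseless list size is known from coding theory \cite{ST,BGM}. A list does not settle the question, since $L$ indices may capture only half of the energy of each of two candidates.

In this paper we show that Error Metric 3 can nevertheless be met uniformly with $L+1$ measurements at sufficiently high SNR, and not with fewer. In the linear regime, $(1+\eps)L$ measurements suffice at a constant SNR. To our knowledge, no uniform guarantee for small $\gamma$ was previously known for any $N<2L$. We also prove a lower bound on the SNR for all matrices. When $N/L$ is fixed in $(1,3/2)$, $\gamma$ is small and $M/L$ is large, it matches our construction up to a factor $O(\log(M/L))$ in the exponent.

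Our matrices have geometrically decreasing column norms. Such profiles are familiar from successive decoding; see \cite{FRG} for support detection. The other ingredient is the list decoding theorem of Brakensiek, Gopi and Makam \cite{BGM}, with a noise-tolerant version whose combinatorial part follows \cite{GLSTW,CZ}. The main new step is a covering lemma. It applies list decoding at every scale to fit the significant coordinates of all candidates into $L$ indices.

Section \ref{sec:results} contains the definitions and the results. Sections \ref{sec:ach} and \ref{sec:conv} prove the achievability and converse theorems. Section \ref{sec:sub} records the consequences for $L=o(M)$.

\section{Main Results}\label{sec:results}

Throughout, $\beta=M/L>2$ and $\gamma\in(0,1)$, and logarithms are natural. We write $x_J$ for $x$ with the coordinates outside $J$ set to zero, and $P=\|x\|^2$. A \emph{decoder} $\D$ maps each $y\in\C^N$ to a set of $L$ indices. It \emph{succeeds} under Error Metric 3 if
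\begin{equation}\label{metric}
\|x_{\D(y)}\|^2>(1-\gamma)P .
\end{equation}
A matrix is \emph{normalized} if its columns have norm at most $\sqrt N$. This matches the unit-variance entries used in \cite{AT}.

\begin{defn}
Let $\eta\ge0$. A pair $(A,\D)$ is \emph{$(\gamma,\eta)$-uniform} if \eqref{metric} holds for every non-zero $L$-sparse $x$ and every $y=Ax+n$ with $\|n\|\le\eta\sqrt N\|x\|$.
\end{defn}

For a normalized matrix, $\eta^{-2}$ plays the role of the SNR. The decoder is not told $P$, and nothing is assumed about the amplitudes.

\begin{thm}[Achievability with $L+1$ Measurements]\label{thm:exact}
For all $L\ge1$, $M>2L$ and $\gamma\in(0,1)$, there are $\eta=\eta(L,M,\gamma)>0$ and a $(\gamma,\eta)$-uniform pair with $N=L+1$. The matrix is normalized, and is a Vandermonde matrix with rescaled columns.
\end{thm}
\begin{proof} See Section \ref{ssec:proofs}. \end{proof}

\begin{thm}[Converse for the Number of Measurements]\label{thm:rows}
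Let $A$ and $\D$ be arbitrary.
\begin{enumerate}
\item If $N\le L$, then $(A,\D)$ is not $(\gamma,\eta)$-uniform for any $\gamma\in(0,1)$ and $\eta>0$.
\item Let $N<L$, let $P>0$ be known, and let $n\sim\mathcal N_C(0,\nu^2I_N)$. Then for some $L$-sparse $x$ of energy $P$, the probability of success is at most $L/((1-\gamma)(M-L+1))$.
\end{enumerate}
\end{thm}
\begin{proof} See Section \ref{sssec:rows}. \end{proof}

\begin{thm}[Achievability with a Bound on the SNR]\label{thm:robust}
For every $\eps\in(0,1)$ there are $C$ and $L_0$, depending only on $\eps$, with the following property. Let $L\ge L_0$, $M>2L$, $\gamma\in(0,1)$ and $N=\lceil(1+\eps)L\rceil$. Then there is a $(\gamma,\eta)$-uniform pair with $A$ normalized and
\[
\eta=(\gamma/\beta)^{C\beta}.
\]
A Gaussian matrix with deterministically rescaled columns serves as $A$ with probability at least $1-e^{-L}$.
\end{thm}
\begin{proof} See Section \ref{ssec:proofs}. \end{proof}

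\begin{coro}\label{cor:gauss}
Take the pair of Theorem \ref{thm:robust}, and let $n\sim\mathcal N_C(0,\nu^2I_N)$. With probability at least $1-(2/e)^N$, the decoder succeeds simultaneously for all $L$-sparse $x$ with $P/\nu^2\ge2(\beta/\gamma)^{2C\beta}$.
\end{coro}
\begin{proof}
The Chernoff bound gives $\mathbb P(\|n\|^2>2N\nu^2)\le(2/e)^N$.
\end{proof}

\begin{thm}[Converse for the SNR]\label{thm:snr}
Let $\eps\in(0,1/2)$, $N\le(3/2-\eps)L$ and $\eta>0$. If $A$ is normalized and $(A,\D)$ is $(\gamma,\eta)$-uniform, then
\begin{equation}\label{snr}
1+\frac1{\gamma\eta^2}\ \ge\ \left[\frac1{32}\Big(\frac{\eps}{4e\gamma}\Big)^{2\eps/3}\right]^{\lfloor M/N\rfloor-1}.
\end{equation}
\end{thm}
\begin{proof} See Section \ref{sssec:snr}. \end{proof}

\begin{coro}\label{cor:order}
Fix $c\in(1,3/2)$ and let $N=\lceil cL\rceil$. Let $\eta^*$ be the supremum of the $\eta$ for which a $(\gamma,\eta)$-uniform pair with a normalized matrix exists. There is $C=C(c)$ such that, whenever $L$, $\beta$ and $1/\gamma$ are all at least $C$,
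\[
\frac1C\,\beta\log\frac1\gamma\ \le\ \log\frac1{\eta^*}\ \le\ C\beta\log\frac\beta\gamma .
\]
\end{coro}
\begin{proof}
The upper bound is Theorem \ref{thm:robust}. For the lower bound, use \eqref{snr} with $\eps=(3/2-c)/2$. For small $\gamma$ the bracket is at least $\gamma^{-\eps/2}$, and for large $\beta$ the exponent is at least $\beta/2$. Hence $\eta^{-2}\ge\gamma(\gamma^{-\eps\beta/4}-1)\ge\gamma^{-\eps\beta/8}$ for large $\beta$.
\end{proof}

\begin{thm}[Converse for Standard Matrices]\label{thm:std}
Let $N<2L$.
\begin{enumerate}
\item Suppose that $(1-\delta)N\|v\|^2\le\|Av\|^2\le(1+\delta)N\|v\|^2$ for all $L$-sparse $v$, where $0\le\delta\le1-2\gamma$. Then no decoder makes $A$ $(\gamma,0)$-uniform.
\item Fix $\gamma<(1-\log2)/2\approx0.153$, and let $A$ have i.i.d.\ $\mathcal N_C(0,1)$ entries. With probability tending to $1$ as $L\to\infty$, no decoder makes $A$ $(\gamma,0)$-uniform.
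\end{enumerate}
\end{thm}
\begin{proof} See Section \ref{sssec:std}. \end{proof}

\subsection{Discussion of the Results}

Corollary \ref{cor:gauss} lowers the constant in the achievability theorem of \cite{AT} for Error Metric 3 to $1+\eps$, at a large constant SNR, with one matrix for all signals. Theorem \ref{thm:rows} shows that a uniform guarantee cannot have a constant below $1$. By Theorem \ref{thm:std}, for small $\gamma$ the Gaussian ensemble of \cite{AT} cannot bring it below $2$.

The saving is particular to Error Metric 3. If $N<2L$ and the columns of $A$ are in general position, then two signals with disjoint supports of size $L$ have the same image. No decoder can find more than half of both supports, or estimate both signals accurately. Our decoder says where the energy is, but not what the coefficients are.

The case $L=2$, $N=3$ shows how this is possible. View the columns as generic points of the projective plane, with rapidly decreasing norms. An observation far from all these points lies close to at most two of the lines joining them. On each such line, almost all the energy of the solution is on the weaker column, so two indices suffice. An observation near one of the points singles out that point and at most one direction from it, so again two indices suffice.

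The two bounds of Corollary \ref{cor:order} have the same order when $\gamma\le1/\beta$. We do not know whether the SNR must be exponential in $\beta$ for $3L/2\le N<2L$. The constant $C$ in Theorem \ref{thm:robust} grows very quickly as $\eps\to0$, and we give no explicit value for $\eta$ in Theorem \ref{thm:exact}.

\section{Achievability Proofs}\label{sec:ach}

\subsection{Notation}

We write $[M]=\{1,\dots,M\}$, $v(j)$ for the $j$th coordinate of $v$, and $a_+=\max(a,0)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The submatrix of $A$ with columns in $S$ is $A_S$.

\subsection{The List Property}

\begin{defn}
A matrix $G$ with $M$ columns has the \emph{$(R,p,\rho)$ list property} if the following holds for all $2\le q\le p$ and $t>0$. Whenever $v_1,\dots,v_q\in\C^M$ and $T_1,\dots,T_q\subset[M]$ satisfy
\begin{equation}\label{listhyp}
\|G(v_i-v_k)\|\le t,\qquad \|(v_i)_{T_i^c}\|\le t,\qquad \|v_i-v_k\|\ge t/\rho\qquad(i\ne k),
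\end{equation}
we have
\begin{equation}\label{list}
\sum_{i=1}^q|T_i|-\Big|\bigcap_{i=1}^qT_i\Big|>(q-1)R .
\end{equation}
\end{defn}

The property persists when $\rho$ is decreased.

\begin{lem}\label{lem:vdm}
For all $N<M$ and $p\ge2$, some $N\times M$ Vandermonde matrix has the $(N,p,\rho)$ list property for some $\rho>0$.
\end{lem}

\begin{proof}
We use \cite[Theorem 1.12 and Corollary 1.14]{BGM}. Let $G$ be an $N\times M$ Vandermonde matrix with generic complex nodes. Then for $q\ge2$, distinct $c_1,\dots,c_q\in\ker G$ and any $w\in\C^M$,
\begin{equation}\label{bgm}
\sum_{i=1}^q|\mathrm{supp}(c_i-w)|>(q-1)N .
\end{equation}

Fix $q\le p$ and the sets $T_i$. Consider the linear map that sends $(v_1,\dots,v_q)$ to the collection of all $G(v_i-v_1)$ and $(v_i)_{T_i^c}$. The distance of a tuple from the kernel of this map is at most a constant times the norm of its image. One constant serves the finitely many choices of $q$ and $T_i$.

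Hence, for small $\rho$, \eqref{listhyp} yields \emph{distinct} vectors $v_i'$, supported on $T_i$, with equal images under $G$. Put $T=\bigcap T_i$, $c_i=v_i'-v_1'$ and $w=(v_1')_T-v_1'$. Then $c_i-w$ is supported on $T_i$, and $c_1-w$ is supported on $T_1\setminus T$. So \eqref{bgm} gives \eqref{list}.
\end{proof}

For Gaussian matrices we need $\rho$ to be polynomial in $1/\beta$, independently of $L$. In the next two lemmas, $\eps\in(0,1)$ and $p\ge2$ are fixed,
\begin{equation}\label{NR}
N=\lceil(1+\eps)L\rceil,\qquad R=L+\lceil\eps L/2\rceil,
\end{equation}
and $G$ is an $N\times M$ matrix with i.i.d.\ $\mathcal N_C(0,1/N)$ entries. Constants depend only on $\eps$ and $p$, and $C$ may change from line to line. Since $\beta>2$, a constant factor can be absorbed into a power of $\beta$.

For $1\le d<p$, call an $M\times d$ matrix $U$ \emph{structured} if both of the following hold:
\begin{itemize}
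\item its singular values lie in $[1/2,2]$;
\item its $j$th row lies in a subspace $H_j\subset\C^d$, where the $H_j$ take at most $2^p$ different values and $\sum_j\dim H_j\le Rd$.
\end{itemize}

\begin{lem}\label{lem:net}
There are $C_1$ and $L_0$ such that, for $L\ge L_0$, with probability at least $1-e^{-L}$ we have $\|G\|\le\beta^3$ and $\|GU\|_F>\beta^{-C_1}$ for every structured $U$.
\end{lem}

\begin{proof}
A real standard Gaussian $N\times M$ matrix has norm above $\sqrt N+\sqrt M+s$ with probability at most $e^{-s^2/2}$ \cite{DS}. Apply this to the real and imaginary parts with $s=2\sqrt N$. It gives $\|G\|\le\sqrt2(3+\sqrt\beta)\le\beta^3$, except with probability $2e^{-2N}$.

Fix $d$ and $\delta\in(0,1/2)$. A structured matrix is described by three pieces of data.
\begin{itemize}
\item The set of at most $Rd\le2pL$ rows with $H_j\ne0$, a label in $[2^p]$ for each of these rows, and a dimension for each label. Since $\sum_{i\le r}\binom Mi\le\beta^r(1+1/\beta)^M\le\beta^re^L$, there are at most $\beta^{CL}$ choices.
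\item An orthonormal basis for each label. This is a bounded number of bounded parameters.
\item The coefficients of the rows in these bases. They form a vector of norm at most $2\sqrt d$ in complex dimension at most $Rd$.
\end{itemize}
In the Frobenius norm, $U$ is a $C$-Lipschitz function of the last two pieces. So the structured matrices have a $\delta$-net, made of structured matrices, of size at most $\beta^{CL}\delta^{-2Rd-C}$.

For a fixed structured $U$, the rows of $GU$ are independent Gaussian vectors with covariance at least $I/(4N)$. Thus $GU$ has density at most $(4N/\pi)^{Nd}$, and
\[
\mathbb P(\|GU\|_F\le s)\le\frac{(4Ns^2)^{Nd}}{(Nd)!}\le(4es^2)^{Nd}.
\]
If $\|G\|\le\beta^3$ and some structured $U$ has $\|GU\|_F\le\delta$, then some net point $U'$ has $\|GU'\|_F\le2\beta^3\delta$. For large $L$, this has probability at most
\[
\beta^{CL}\delta^{2(N-R)d-C}\le\beta^{CL}\delta^{\eps L/2}.
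\]
Take $\delta=\beta^{-C_1}$ with $C_1$ large, and sum over $d$.
\end{proof}

\begin{lem}\label{lem:glist}
There is $C_2$ such that, on the event of Lemma \ref{lem:net}, $G$ has the $(R,p,\beta^{-C_2})$ list property.
\end{lem}

\begin{proof}
Let $a_0=\beta^{-C_3}$, with $C_3$ chosen at the end. Put $a_{h+1}=a_h^{p+1}$ and $\rho=a_{p^2}$. Suppose that \eqref{listhyp} holds and \eqref{list} fails. We construct a structured $U$ with $GU$ small. The minimal subset in Step 1 comes from \cite{GLSTW}, and the partition in Step 2 is a quantitative form of the affine dimension argument of \cite{CZ}.

\emph{Step 1: a minimal subset.} Let $Z_j=\{i:j\notin T_i\}$. For $Q\subset[q]$, put $\mathrm{wt}(Q)=\sum_j(|Q\cap Z_j|-1)_+$. Then
\[
\mathrm{wt}([q])=(q-1)M-\sum_i|T_i|+\Big|\bigcap_iT_i\Big|\ge(q-1)(M-R).
\]
Choose a minimal $Q$ with $|Q|\ge2$ and $\mathrm{wt}(Q)\ge(|Q|-1)(M-R)$.

Consider any partition of $Q$ into non-empty parts $Q_0,\dots,Q_d$ with $d\ge1$. Let $d_j=(\#\{s:Q_s\cap Z_j\neq\emptyset\}-1)_+$. Minimality gives $\mathrm{wt}(Q_s)\le(|Q_s|-1)(M-R)$ for every $s$, so
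\begin{equation}\label{partition}
\sum_jd_j=\mathrm{wt}(Q)-\sum_s\mathrm{wt}(Q_s)\ge d(M-R).
\end{equation}

\emph{Step 2: choosing the partition.} Fix $i_0\in Q$ and rescale so that $\max_{i\in Q}\|v_i-v_{i_0}\|=1$. Then $t\le\rho$. Apply Gram--Schmidt to the vectors $v_i-v_{i_0}$, $i\in Q$, always choosing next the vector with the largest residual. This gives indices $i_1,i_2,\dots$ and fewer than $p$ orthonormal vectors $w_1,w_2,\dots$ with $v_i-v_{i_0}=\sum_s\alpha_{i,s}w_s$, where
\[
\alpha_{i_s,s'}=0\ \ (s'>s),\qquad|\alpha_{i,s}|\le\alpha_{i_s,s},\qquad 1=\alpha_{i_1,1}\ge\alpha_{i_2,2}\ge\cdots.
\]
There are fewer than $p^2$ coefficients. So for some $h<p^2$, none has modulus in $[a_{h+1},a_h)$. Put $a=a_h$, and note that $t\le a^{p+1}$.

Let $d\ge1$ be the largest $s$ with $\alpha_{i_s,s}\ge a$, and let $U_0=[w_1\cdots w_d]$. Form $c_i\in\C^d$ from the $\alpha_{i,s}$ by setting to zero those of modulus below $a$. All coefficients with $s>d$ have modulus below $a$, so
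\begin{equation}\label{approx}
\|v_i-v_{i_0}-U_0c_i\|\le pa^{p+1}.
\end{equation}
Let $Q_0=\{i\in Q:c_i=0\}$. For $s\ge1$, let $Q_s$ consist of the $i$ for which the last non-zero coordinate of $c_i$ is the $s$th. Since $i_s\in Q_s$, all parts are non-empty and \eqref{partition} applies.

\emph{Step 3: the structured matrix.} By Cramer's rule, a triangular matrix of order less than $p$, with entries of modulus at most $2$ and diagonal entries of modulus at least $a$, has an inverse of norm at most $Ca^{-p}$. The matrix $[c_{i_1}\cdots c_{i_d}]$ is of this kind. By \eqref{listhyp} and \eqref{approx}, $\|GU_0c_i\|\le C\beta^3a^{p+1}$. Hence $\|GU_0\|_F\le C\beta^3a$.

Now take a set $Z\subset Q$ that meets at least two parts. Choose one element of $Z$ from each part it meets, and let $k$ be the one in the lowest part. Let $F_Z$ have the columns $c_i-c_k$, where $i$ runs over the other chosen elements. Deleting rows of $F_Z$ leaves a square triangular matrix of the above kind. So $F_Z$ has full column rank, and its least singular value is at least $a^p/C$.

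Let $U_0^Z$ consist of the rows $j$ of $U_0$ with $Z_j\cap Q=Z$. These $j$ lie outside $T_i$ for every $i\in Z$. So \eqref{listhyp} and \eqref{approx} give $\|U_0^ZF_Z\|_F\le Ca^{p+1}$. Project each of these rows orthogonally onto $H_j=\{r:rF_Z=0\}$, which has dimension $d-d_j$. This changes $U_0^Z$ by at most $Ca$ in Frobenius norm. Rows with $d_j=0$ are left alone, with $H_j=\C^d$.

The resulting matrix $U$ satisfies $\|U-U_0\|_F\le Ca$ and $\|GU\|_F\le C\beta^3a$. By \eqref{partition}, $\sum_j\dim H_j\le Rd$. Since $a\le\beta^{-C_3}$, for large $C_3$ the matrix $U$ is structured and $\|GU\|_F\le\beta^{-C_1}$. This contradicts Lemma \ref{lem:net}.
\end{proof}

\subsection{A Covering Lemma}

Let $R$ and $\ell$ be positive integers with $\ell(R-L)\ge L$. Suppose that $G$ has the $(R,\ell+1,\xi)$ list property, where $\xi\le1/4$, and put $\zeta=\xi^{4\ell+2}$. Partition $[M]$ into blocks $I_1,\dots,I_B$, each of size at most $m$. Fix a vector $\bar y$.

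A \emph{witness} is a pair $(u,b)$, where $u$ is $L$-sparse, its \emph{scale} $\tau=\|u_{I_b}\|$ is positive, and
\begin{equation}\label{witness}
\|Gu-\bar y\|\le\zeta\tau,\qquad\|u_{I_{b'}}\|\le\zeta\tau\quad\text{for all }b'>b .
\end{equation}
Consider witnesses $(u_k,b_k)$, $k\in[\kappa]$, with scales $\tau_k$. The scales may differ by arbitrarily large factors. We assume that the family is \emph{separated}:
\[
\|u_k-u_{k'}\|>\xi\tau_k\quad\text{whenever }k\ne k'\text{ and }b_k=b_{k'}.
\]
For $K\subset[\kappa]$, let $\lambda(K)$ be the largest number of members of $K$ that share a block. Set $\lambda(\emptyset)=1$.

Let $E$ be the set of indices $j$ for which one of the following holds:
\begin{itemize}
\item $|u_k(j)-u_{k'}(j)|>\|u_k-u_{k'}\|/(\xi\sqrt M)$ for some $k,k'$;
\item $j\in I_{b_k}$ and $|u_k(j)|>\tau_k/(\xi\sqrt M)$ for some $k$.
\end{itemize}
Each unordered pair, and each single $k$, contributes at most $\xi^2M$ indices. Thus
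\begin{equation}\label{Esize}
|E|\le\kappa^2\xi^2M .
\end{equation}
Define
\[
T(v,t)=\{j\notin E:|v(j)|>t/\sqrt M\},\qquad S_k=T(u_k,3\xi\tau_k)\cap I_{b_k},\qquad S(K)=\bigcup_{k\in K}S_k .
\]
For vectors $u,v$ of the family, the definition of $E$ gives
\begin{equation}\label{incl}
\|u-v\|\le\xi s\quad\Longrightarrow\quad T(u,s+t)\subset T(v,t).
\end{equation}

\begin{lem}\label{lem:cover}
Let $\Delta=R-|E|-L-2m+1$. If $\Delta\ge0$, then
\[
|S([\kappa])|+\Delta\,(\lambda([\kappa])-1)\le L .
\]
\end{lem}

\begin{proof}
We prove a stronger statement by induction on $|K|$. Let $K\subset[\kappa]$, let $v$ be one of $u_1,\dots,u_\kappa$, and let $\sigma>0$ satisfy $\|u_k-v\|\le\xi\sigma/2$ for all $k\in K$. Then
\begin{equation}\label{ind}
|T(v,\sigma)\cup S(K)|+\Delta\,(\lambda(K)-1)\le L .
\end{equation}
The lemma follows by taking $K=[\kappa]$ and $\sigma$ large. For $K=\emptyset$, \eqref{ind} holds because $v$ is $L$-sparse.

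\emph{Clustering.} Let $k_1\in K$ have the largest scale $\tau$ in $K$. Put $v_1=u_{k_1}$ and $r_q=\xi^{4q}\tau$. Suppose that $v_1,\dots,v_q$ have been chosen. If some $u_k$ with $k\in K$ is farther than $r_q$ from all of them, call it $v_{q+1}$. Otherwise stop.

The vectors $v_1,\dots,v_q$ are pairwise more than $r_{q-1}$ apart. For $q\le\ell+1$, \eqref{witness} gives
\[
\|G(v_i-v_{i'})\|\le2\zeta\tau\le\xi r_{q-1}.
\]
So the list property applies to them with $t=\xi r_{q-1}$. If the process reached $q=\ell+1$, then taking the $T_i$ to be the supports would give $(\ell+1)L>\ell R$, which is false. Hence it stops at some $q\le\ell$. From now on $t=\xi r_{q-1}$, so that
\[
\zeta\tau\le r_q=\xi^3t\le\xi t/2 .
\]

\emph{Case $q=1$.} Here $t=\xi\tau$, and every $u_k$ with $k\in K$ is within $\xi^4\tau$ of $v_1$. By separation, no other member of $K$ has the block of $k_1$. Thus $K'=K\setminus\{k_1\}$ has $\lambda(K')=\lambda(K)$.

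If $\sigma\ge2t$, then \eqref{incl} gives $T(v,\sigma)\subset T(v_1,\sigma/2)\subset T(v_1,t)$. Also $S_{k_1}\subset T(v_1,t)$. So \eqref{ind} follows from the induction hypothesis for $(K',v_1,t)$.

If $\sigma<2t$, then $S_{k_1}\subset T(v_1,3\sigma/2)\subset T(v,\sigma)$. So \eqref{ind} follows from the induction hypothesis for $(K',v,\sigma)$.

\emph{Case $q\ge2$.} Partition $K$ into $K_1,\dots,K_q$ so that $\|u_k-v_i\|\le r_q$ for $k\in K_i$. Each $K_i$ is a non-empty proper subset of $K$. Put $T=T(v,\sigma)$ and $T_i=T(v_i,t)$.

Since $t/\xi<\|v_1-v_2\|\le\xi\sigma$, we have $t\le\sigma/2$. Hence $T\subset T_i$ for every $i$, by \eqref{incl}. Outside $T_i\cup E$, the vector $v_i$ has norm at most $t$. The list property for the sets $T_i\cup E$ therefore gives
\begin{equation}\label{branch}
\sum_i|T_i|-|T|\ \ge\ (q-1)(R-|E|)+1=(q-1)(L+2m-1+\Delta)+1 .
\end{equation}

We claim that $S(K_i)\cap T_i$ lies in a single block. Let $k\in K_i$ and $j\in S_k\cap T_i$. By \eqref{incl}, $|u_k(j)|>t/(2\sqrt M)$. Since $j\in I_{b_k}\setminus E$, this forces $\tau_k>\xi t/2$. If some $k'\in K_i$ had $b_{k'}<b_k$, then \eqref{witness} would give
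\[
\tau_k\le\|u_k-u_{k'}\|+\zeta\tau_{k'}\le3\xi^3t<\xi t/2,
\]
a contradiction. So $b_k$ is the smallest block index that occurs in $K_i$, which proves the claim.

Thus $|S(K_i)\cap T_i|\le m$. The induction hypothesis for $(K_i,v_i,t)$ now yields
\[
|S(K_i)|+|T_i|\le L+m-\Delta(\lambda(K_i)-1).
\]
Summing over $i$ and using \eqref{branch}, we obtain
\[
|T|+\sum_i|S(K_i)|\le L-(q-2)(m-1)-\Delta\Big(\sum_i\lambda(K_i)-1\Big).
\]
Since $\lambda(K)\le\sum_i\lambda(K_i)$, this proves \eqref{ind}.
\end{proof}

\subsection{Proofs of the Achievability Theorems}\label{ssec:proofs}

Both theorems use the same construction. Let $G$ be an $N\times M$ matrix with the $(R,\ell+1,\rho)$ list property, where $\ell(R-L)\ge L$. Partition $[M]$ into $B=\lceil M/m\rceil$ blocks of size at most $m$. Let $\Lambda$ be a positive integer, specified later, and put $\kappa_0=B\Lambda$ and $\theta=\sqrt{\gamma/6}$. Choose $\xi>0$ and then $\omega>0$ so that
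\begin{equation}\label{params}
\xi\le\rho,\qquad10\kappa_0^3\beta\xi^2\le\theta^2,\qquad\omega\le\zeta\theta/\sqrt B,\qquad\omega\|G\|\le1,
\end{equation}
where $\zeta=\xi^{4\ell+2}$. In particular $\xi<\theta/2<1/4$. Let $W$ be the diagonal matrix equal to $\omega^b$ on $I_b$, and set
\[
A=\sqrt N\,GW,\qquad\eta=\omega^{B+1}.
\]
The matrix $A$ is normalized.

\emph{The decoder.} Given $y$, call a non-zero $L$-sparse $x$ \emph{consistent} if $\|y-Ax\|\le\eta\sqrt N\|x\|$. If there is none, the output is arbitrary. Call block $b$ \emph{heavy} for $x$ if $\|x_{I_b}\|\ge\theta\|x\|/\sqrt B$.

For each $b$, consider the unit vectors $x_{I_b}/\|x_{I_b}\|$ over all consistent $x$ for which $b$ is heavy. Choose a maximal subset $\mathcal Z_b$ whose distinct members satisfy $\min_\varphi\|z-e^{i\varphi}z'\|\ge\theta$. It is finite by compactness of the sphere. The decoder outputs a set $J$ of $L$ indices with the largest values of
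\[
\phi(j)=\sum_b\sum_{z\in\mathcal Z_b}|z(j)|^2 .
\]

\emph{The witnesses.} Let $x$ be consistent and let $b$ be heavy for $x$. Then $(Wx,b)$ is a witness for $\bar y=y/\sqrt N$. Indeed, its scale is at least $\omega^b\theta\|x\|/\sqrt B$, while the left sides in \eqref{witness} are at most $\omega^{b+1}\|x\|$.

Choose one such witness $(u_k,b_k)$ for each member $z_k$ of each $\mathcal Z_b$, so that $z_k=(u_k)_{I_{b_k}}/\tau_k$. If $b_k=b_{k'}$ and $k\neq k'$, then
\[
\theta\le\|z_k-z_{k'}\|\le2\|u_k-u_{k'}\|/\tau_k .
\]
So the family is separated.

\emph{Correctness.} We show that the pair is $(\gamma,\eta)$-uniform provided that
\begin{equation}\label{need}
|\mathcal Z_b|\le\Lambda\ \text{ for all }b\text{ and }y,\qquad R-\lfloor\kappa_0^2\xi^2M\rfloor-L-2m+1\ge0 .
\end{equation}
The family then has $\kappa\le\kappa_0$ members. By \eqref{Esize} and Lemma \ref{lem:cover}, the set $J_0=S([\kappa])\cup E$ has at most $L+|E|$ elements. Outside $J_0$ we have $|z_k(j)|\le3\xi/\sqrt M$, so the total of $\phi$ there is at most $9\kappa\xi^2$.

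The total of $\phi$ over all indices is $\kappa$. If $|J_0|>L$, then deleting its $|J_0|-L$ lightest indices loses at most $\kappa|E|/L\le\kappa^3\beta\xi^2$. Since $J$ is a heaviest set of $L$ indices,
\[
\sum_{j\notin J}\phi(j)\le9\kappa\xi^2+\kappa^3\beta\xi^2\le\theta^2 .
\]
In particular, $\|(z_k)_{J^c}\|\le\theta$ for every $k$.

Now let $x$ be any consistent signal. For each heavy block, maximality of $\mathcal Z_b$ gives $\|x_{I_b\setminus J}\|\le2\theta\|x_{I_b}\|$. The other blocks together carry energy at most $\theta^2\|x\|^2$. Hence $\|x_{J^c}\|^2\le5\theta^2\|x\|^2<\gamma\|x\|^2$. It remains to choose parameters that satisfy \eqref{need}.

\subsubsection{Proof of Theorem \ref{thm:exact}}
Take $N=R=L+1$, $\ell=L$ and $m=\Lambda=1$. Let $G$ be given by Lemma \ref{lem:vdm} with $p=L+1$. Each block is a single coordinate, so $|\mathcal Z_b|\le1$. Choose $\xi$ in \eqref{params} so small that $\kappa_0^2\xi^2M<1$. Then the second condition in \eqref{need} holds with equality. \qed

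\subsubsection{Proof of Theorem \ref{thm:robust}}
Take $N$ and $R$ as in \eqref{NR}, and put
\[
\ell=\lceil2/\eps\rceil,\qquad m=\lfloor\eps L/8\rfloor,\qquad\Lambda=\lfloor8/\eps\rfloor+2 .
\]
Apply Lemmas \ref{lem:net} and \ref{lem:glist} with $p=\ell+1$. With probability at least $1-e^{-L}$, the Gaussian matrix $G$ has $\|G\|\le\beta^3$ and has the list property with $\rho=\beta^{-C_2}$.

For large $L$ we have $B\le17\beta/\eps$. Since $\gamma/\beta<1/2$, we can take $\xi=(\gamma/\beta)^{C'}$ and $\omega=(\gamma/\beta)^{C''}$, with $C'$ and $C''$ depending only on $\eps$, so that \eqref{params} holds and $\kappa_0^2\xi^2M\le\eps L/8$. Then
\[
R-\kappa_0^2\xi^2M-L-2m+1\ge\eps L/2-\eps L/8-\eps L/4=\eps L/8 .
\]
This gives the second condition in \eqref{need}. It also shows that $\Delta\ge\eps L/8$ for every family of at most $\kappa_0$ witnesses.

Suppose that some $\mathcal Z_b$ had at least $\Lambda$ members. Applying Lemma \ref{lem:cover} to the witnesses of exactly $\Lambda$ of them would give $(\eps L/8)(\Lambda-1)\le L$, which is false. So the first condition holds too. Finally, $\omega^{B+1}\ge(\gamma/\beta)^{C\beta}$ for some $C$ depending only on $\eps$, and a uniform pair remains uniform when $\eta$ is decreased. \qed

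\section{Proofs of Converses}\label{sec:conv}

\subsection{Confusable Signals}

\begin{lem}\label{lem:null}
Let $(A,\D)$ be $(\gamma,\eta)$-uniform. Let $h\neq0$ be $2L$-sparse, with $\|Ah\|\le\eta\sqrt N\|h\|$. Then $\|h_{J^c}\|^2<\gamma\|h\|^2$ for some set $J$ of $L$ indices.
\end{lem}

\begin{proof}
This is clear if $h$ is $L$-sparse. Otherwise write $h=x-x'$, where $x$ and $x'$ are non-zero and $L$-sparse with disjoint supports. Then $\|Ax-Ax'\|\le\eta\sqrt N(\|x\|+\|x'\|)$. So some $y$ on the segment from $Ax$ to $Ax'$ is an admissible observation of both signals. Take $J=\D(y)$ and add the two inequalities \eqref{metric}.
\end{proof}

\subsection{Proofs of the Converse Theorems}

\subsubsection{Proof of Theorem \ref{thm:rows}}\label{sssec:rows}
For the first part, fix $y\ne0$ and a set $S$ of $N$ indices outside $\D(y)$. Choose an invertible $N\times N$ matrix $A'$ with $\|A'-A_S\|\le\eta\sqrt N$. Let $x$ be supported on $S$, with values $(A')^{-1}y$. Then $x$ is non-zero and $L$-sparse, and $\|y-Ax\|\le\eta\sqrt N\|x\|$. But $\D(y)$ carries none of its energy.

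For the second part, let $\pi_j=\mathbb P(j\in\D(n))$. These numbers sum to $L$, so the $L$ smallest are each at most $L/(M-L+1)$. Since $N<L$, some $x\in\ker A$ of energy $P$ is supported on the corresponding indices. For this signal $y=n$, so $\mathbb E\|x_{\D(y)}\|^2\le PL/(M-L+1)$. Markov's inequality finishes the proof. \qed

\subsubsection{Proof of Theorem \ref{thm:snr}}\label{sssec:snr}
Put $k=\lfloor M/N\rfloor$ and $s=1/(\gamma\eta^2)$. We may assume that $k\ge2$ and $4e\gamma\le\eps$, since otherwise the right side of \eqref{snr} is at most $1$. By Theorem \ref{thm:rows}, $N>L$. We will find two disjoint sets of columns with comparable volume, and then a vector spread over both that contradicts Lemma \ref{lem:null} unless $s$ is large.

\emph{Step 1: two sets of comparable volume.} Let $F=A/(\eta\sqrt{\gamma N})$, whose columns have squared norm at most $s$. Define
\[
\Phi(S)=\det(I+F_S^*F_S)=\sum_{T\subset S}\det(F_T^*F_T).
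\]
The terms are non-negative and vanish for $|T|>N$. So $\Phi$ is non-decreasing under inclusion. For $|S|=N$, Hadamard's inequality gives $1\le\Phi(S)\le(1+s)^N$.

Select $k$ disjoint sets of size $N$ in turn, each maximizing $\Phi$ among the indices not yet used. Some two consecutive sets $S_1,S_2$ satisfy $\Phi(S_1)\le(1+s)^{N/(k-1)}\Phi(S_2)$. Put $S=S_1\cup S_2$. Each non-zero term of $\Phi(S)$ is a term of $\Phi(S')$ for some $N$-subset $S'\subset S$, and so is at most $\Phi(S_1)$. There are at most $4^N$ terms. Therefore
\begin{equation}\label{vol}
\Phi(S)\le\Gamma^N\Phi(S_i)\quad(i=1,2),\qquad\text{where }\Gamma=4(1+s)^{1/(k-1)}.
\end{equation}

Let $\Sigma=(I+F_S^*F_S)^{-1}$, whose eigenvalues lie in $(0,1]$. Let $\mathcal V$ be the family of subsets of $S_1$ or of $S_2$ that have size $N-\lfloor L/2\rfloor$. Then $|\mathcal V|\le2^{N+1}$, and every set of $L$ indices is disjoint from some member of $\mathcal V$. For $V\in\mathcal V$, the set $S\setminus V$ contains $S_1$ or $S_2$. Jacobi's identity for complementary minors and \eqref{vol} give
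\begin{equation}\label{jacobi}
\det\Sigma_{V,V}=\frac{\Phi(S\setminus V)}{\Phi(S)}\ge\Gamma^{-N}.
\end{equation}

\emph{Step 2: a random sparse vector.} Fix $2N-2L$ indices of $S$. Let $H\subset\C^S$ be the $2L$-dimensional subspace of those $g$ for which $\Sigma^{1/2}g$ vanishes at these indices. Let $g$ be a standard complex Gaussian vector in $H$, and put $h=\Sigma^{1/2}g$, extended by zero outside $S$. Then $h$ is $2L$-sparse and
\begin{equation}\label{quad}
\|h\|^2+\|Fh\|^2=\|g\|^2 .
\end{equation}

The covariance of $h$ on $S$ differs from $\Sigma$ by a matrix of rank $2N-2L$. For $V\in\mathcal V$, put
\[
r=|V|-(2N-2L)=\lceil3L/2\rceil-N\ge\eps L .
\]
By Weyl's inequalities, the product of the $r$ largest eigenvalues of the covariance of $h_V$ is at least the product of the $r$ smallest eigenvalues of $\Sigma_{V,V}$. All eigenvalues of $\Sigma_{V,V}$ are at most $1$, so by \eqref{jacobi} this product is at least $\Gamma^{-N}$. The projection of $h_V$ onto its $r$ leading eigenvectors thus has density at most $\pi^{-r}\Gamma^N$. Hence
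\begin{equation}\label{small}
\mathbb P(\|h_V\|^2\le4\gamma L)\le\Gamma^N\frac{(4\gamma L)^r}{r!}\le\Gamma^N\Big(\frac{4e\gamma}\eps\Big)^{\eps L}.
\end{equation}

\emph{Step 3: conclusion.} Suppose that $\|g\|^2\le4L$ and that $\|h_V\|^2>4\gamma L$ for every $V\in\mathcal V$. Then every set $J$ of $L$ indices satisfies
\[
\|h_{J^c}\|^2>\gamma\|g\|^2\ge\gamma\|h\|^2 .
\]
In particular $\|h\|^2>\gamma\|g\|^2$. By \eqref{quad},
\[
\|Ah\|^2=\gamma\eta^2N\|Fh\|^2\le\gamma\eta^2N\|g\|^2<\eta^2N\|h\|^2 .
\]
This contradicts Lemma \ref{lem:null}.

So whenever $\|g\|^2\le4L$, one of the events in \eqref{small} occurs. Markov's inequality gives $\mathbb P(\|g\|^2\le4L)\ge1/2$, and therefore
\[
2^{N+1}\Gamma^N(4e\gamma/\eps)^{\eps L}\ge1/2 .
\]
Since $2^{N+2}\le8^N$ and $L/N\ge2/3$, we obtain $8\Gamma\ge(\eps/(4e\gamma))^{2\eps/3}$. This is \eqref{snr}. \qed

\subsubsection{Proof of Theorem \ref{thm:std}}\label{sssec:std}
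Since $N<2L$, there are unit vectors $h\in\ker A$ supported on $[2L]$. Let $h'$ keep the $L$ largest of these $2L$ coordinates, and put $h''=h-h'$. By Lemma \ref{lem:null}, it suffices to find such an $h$ with $\|h''\|^2\ge\gamma$.

In the first case, $Ah'=-Ah''$ gives $(1-\delta)\|h'\|^2\le(1+\delta)\|h''\|^2$. Hence $\|h''\|^2\ge(1-\delta)/2\ge\gamma$.

In the second case, choose $h$ uniformly from the unit sphere of $\ker A_{[2L]}$. By unitary invariance, $h$ is uniform on the unit sphere of $\C^{2L}$. Its squared moduli are thus distributed as $2L$ independent standard exponential variables divided by their sum. The median of this exponential law is $\log2$. By the law of large numbers,
\[
\|h''\|^2\to\int_0^{\log2}te^{-t}\,dt=\frac{1-\log2}2>\gamma
\]
in probability. \qed

\section{Sublinear Regime}\label{sec:sub}

Theorems \ref{thm:robust} and \ref{thm:snr} do not require $\beta$ to be bounded. We state what they give when $L\to\infty$ and $L=o(M)$. Here the SNR grows with $M$, whereas the results of \cite{AT} for Error Metric 3 keep it constant.

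\begin{thm}[Achievability]
Fix $\eps,\gamma\in(0,1)$. For large $M$, there are $(\gamma,\eta)$-uniform pairs with normalized matrices, $N=\lceil(1+\eps)L\rceil$ and
\[
\log(1/\eta)=O\big((M/L)\log(M/L)\big).
\]
\end{thm}
\begin{proof}
Apply Theorem \ref{thm:robust} with $\gamma$ fixed and $\beta\to\infty$.
\end{proof}

\begin{thm}[Converse]
Fix $\eps\in(0,1/2)$ and $0<\gamma<\frac{\eps}{4e}\,32^{-3/(2\eps)}$. Any sequence of $(\gamma,\eta)$-uniform pairs with normalized matrices and $\eta\ge e^{-o(M/L)}$ has $N>(3/2-\eps)L$ for large $M$. If $L=o(M/\log M)$, this applies to every SNR that is polynomial in $M$.
\end{thm}
\begin{proof}
The bracket in \eqref{snr} is a constant greater than $1$. If $N\le(3/2-\eps)L$ along a subsequence, the right side of \eqref{snr} is $e^{\Omega(M/L)}$ there, while the left side is $e^{o(M/L)}$.
\end{proof}

\end{document}
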